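# The Exact Convergence Rate of AMSGrad with Adaptive Gradient Sparsification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive sparsification transmits coordinate $i$ of a gradient with probability proportional to $|g_i|/u_i^{\xi}$, where $u_i$ accumulates the squares of the values transmitted so far. It was designed for AMSGrad, with $\xi=1/4$, but its guarantee involves the smallest probability that the algorithm itself will choose. We determine the actual rate. For bounded gradients and step size $\eta/\sqrt t$, the worst-case regret is $\Theta(T^{7/10})$, and the best nonincreasing schedule improves it only to $\Theta(T^{3/5})$. The stochastic convex rate with step size $\eta/\sqrt t$ is $\Theta(T^{-3/10})$, already for a linear objective in two dimensions with i.i.d. gradients. We find the exact order of the regret for every $\xi\in(0,3/4]$. The loss comes from rare large importance weights, which the sampler creates and AMSGrad never forgets. A one-line change to the sampler restores $O(\sqrt T)$ regret.

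## 1 INTRODUCTION

When training is spread over many workers, sending gradients can cost more than computing them. A common response is to send a few random coordinates, rescaled to keep the estimate unbiased. For SGD, the variance of the estimate summarizes the cost of doing so. An adaptive optimizer also uses the transmitted values to set its learning rates, so the sampler affects it in a second way.

**Gradient compression.** Wangni et al. [13] and Wang et al. [12] minimize the variance of each message by sampling in proportion to magnitude. The manuscript [3] adapts this idea to AMSGrad. It greedily reduces the term $\sum_i\|\tilde g_{1:T,i}\|$ of the regret bound, and obtains probabilities proportional to $|g_{t,i}|/u_{t-1,i}^{1/4}$. Its experiments also use the power $1/2$. Related schemes sample training examples for Adam-type methods [6, 9]. For contractive compressors, Li et al. [8] prove a $T^{-1/2}$ nonconvex rate for AMSGrad with error feedback, and Yang et al. [15] study optimal online regret. Those results assume a fixed compression quality and do not cover a sampler driven by its own past output.

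**Adaptive optimization.** AdaGrad [5] normalizes by a sum of squared gradients, and AMSGrad [11] by the running maximum of a moving average. Alacaoglu et al. [2] sharpen the regret bound of [11] and allow constant momentum. Both analyses need bounded inputs to yield a rate. The closest negative result is due to Yang et al. [14], who show that a suitable *unbounded* noise distribution makes the norm version of AMSGrad converge at an arbitrarily slow polynomial rate. The observation that large inputs freeze the maximum appears there. Here all gradients are bounded, and every large input has to be generated by the algorithm itself.

**Our contributions.** The guarantee in [3] depends on $p_{\min}$, the smallest sampling probability of the run. Since this is an outcome of the algorithm, the guarantee leaves a basic question open: how fast does the method converge?

An informal calculation suggests the answer. Suppose one coordinate has been active for $T$ rounds, and a second becomes active for $n$ rounds. With a budget of one coordinate, the first is now sent with probability about $(n/T)^{1/4}$. It gets through once when $n\approx T^{1/5}$, with weight about $T^{1/5}$. Its learning rate then stays smaller by that factor. We prove that no gradient sequence does worse, and more generally:

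- We determine the worst-case regret for every $\xi\in(0,3/4]$, every fixed dimension $d\ge2$, and every integer budget $1\le c<d$ (Theorem 2). Some cases are shown below.
- For $\xi<1/2$, we show that i.i.d. gradients of a linear objective cause the same slowdown (Theorem 3).
- We give a sampler that keeps the expected sum of the running maxima within twice the best bound that can be guaranteed with advance knowledge of the gradient set (Theorem 4). It yields $O(\sqrt T)$ regret, also under constant delay.

| Power | Regret with $\eta_t=\eta/\sqrt t$ | Regret with the best schedule |
|---|---|---|
| $\xi=1/4$ | $T^{7/10}$ | $T^{3/5}$ |
| $\xi=1/2$ | $T^{5/6}(\log T)^{2/3}$ | $T^{2/3}(\log T)^{1/3}$ |
| $\xi=3/5$ | $T$ | $T^{3/4}$ |
| $\xi=3/4$ | $T$ | $T$ |

**Roadmap.** Section 2 fixes the model. Section 3 bounds regret by the largest transmitted values, and Section 4 derives the exact rates. Section 5 presents the new sampler, Section 6 treats delay, and Section 7 concludes.

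## 2 BACKGROUND AND NOTATIONS

**Notations.** We write $g_{t,i}$ for coordinate $i$ of $g_t\in\mathbb R^d$, and $e_i$ for the standard basis vectors. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $d$ and the parameters $\xi,\delta,\epsilon,\beta_1,\beta_2$ below. For the schedule $\eta/\sqrt t$ they may also depend on $\eta$. Such statements are for sufficiently large $T$.

### 2.1 Adaptive gradient sparsification

After seeing $g_t$, a *sampler* chooses probabilities $p_{t,i}$, positive exactly where $g_{t,i}\ne0$, with $\sum_i p_{t,i}\le c$. The budget $c$ is an integer in $[1,d-1]$. The sampler draws independent $B_{t,i}\sim\mathrm{Bernoulli}(p_{t,i})$ and sends $\tilde g_{t,i}=B_{t,i}g_{t,i}/p_{t,i}$. With $0/0=0$, define

$$A_{t,i}=|g_{t,i}|/p_{t,i},\qquad h_{t,i}=\max_{k\le t}|\tilde g_{k,i}|,\qquad h_{0,i}=0.$$

Thus $A_{t,i}$ is the magnitude that coordinate $i$ has if it is sent.

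The sampler of [3] uses the scores

$$r_{t,i}=\frac{|g_{t,i}|}{u_{t-1,i}^{\xi}},\qquad u_{t,i}=\delta+\sum_{k\le t}\tilde g_{k,i}^2.$$

We allow any fixed $\delta>0$, since the scores are undefined at the start if $\delta=0$. If $g_t$ has at most $c$ nonzero entries, all are sent. Otherwise

$$p_{t,i}=\min\{1,r_{t,i}/\Lambda_t\},\quad\text{with }\Lambda_t\text{ chosen so that }\sum_i p_{t,i}=c.\tag{1}$$

### 2.2 AMSGrad and its regret

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon\in(0,1]$. The momentum schedule is either $\beta_{1,t}=\beta_1$ or $\beta_{1,t}=\beta_1/t$. Starting from $w_1\in\mathcal W$, $m_0=v_0=0$ and $\hat v_{0,i}=\epsilon^2$, the server computes

$$\begin{aligned}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})\tilde g_t,&
v_t&=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t),&
w_{t+1}&=\Pi_t\big(w_t-\eta_tm_t/\sqrt{\hat v_t}\big).
\end{aligned}$$

Here $\Pi_t$ is the projection onto $\mathcal W$ in the norm $\|x\|_t^2=\sum_i\sqrt{\hat v_{t,i}}\,x_i^2$. It is nonexpansive in that norm [10], and on a cube it clips each coordinate.

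Put $K=(1-\beta_2)^{-1/2}$. The recursions give

$$\frac{h_{t,i}}K\le\sqrt{\hat v_{t,i}}\le\max(\epsilon,h_{t,i}),\qquad m_t=\sum_{k\le t}\omega_{t,k}\tilde g_k,\tag{2}$$

with deterministic weights $\omega_{t,k}\ge0$ satisfying $\sum_k\omega_{t,k}\le1$.

We study the regret

$$R_T=\max_{w^*\in\mathcal W}\mathbb E\sum_{t=1}^T\langle g_t,w_t-w^*\rangle.$$

If $g_t$ is an unbiased subgradient of a convex $f$ at $w_t$, the average $\bar w_T$ of the iterates satisfies $\mathbb Ef(\bar w_T)-\min_{\mathcal W}f\le R_T/T$.

## 3 REGRET AND THE LARGEST TRANSMITTED VALUES

We assume the following throughout.

- **A1.** (Domain) $\mathcal W$ is compact and convex, with $\ell_\infty$-diameter at most $D$.
- **A2.** (Gradients) $\|g_t\|_\infty\le1$ and $\|g_t\|_1\le G_1$, where $G_1\le d$. The vector $g_t$ may be random and may depend arbitrarily on earlier rounds.
- **A3.** (Schedule) The step sizes $\eta_t>0$ are deterministic and nonincreasing. They may depend on $T$.

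**Theorem 1.** *For every sampler,*

$$R_T\le\frac{D^2}{2\eta_T}\big(d\epsilon+\mathbb E\|h_T\|_1\big)+\frac{G_1}{1-\beta_1}\Big(D+K\sum_{t=1}^T\eta_t\Big).$$

**Remark 1.** This is a variant of the analysis in [2], whose treatment of momentum we follow. We need it because the sampler enters only through $h_T$. Lemma 2 of [3] bounds the corresponding quantity by $\mathbb E\sqrt{\hat v_{t,i}}\le p_{\min}^{-1/2}$, but its proof treats the random maximizing index as fixed, and the bound fails. For unit gradients and a constant probability $p<1$, arbitrarily long runs of transmissions occur, so $\sqrt{\hat v_{t,i}}\uparrow1/p$ almost surely.

*Proof.* (of Theorem 1) Let $x_t=w_t-w^*$ and $Q_t=\sum_i m_{t,i}^2/\sqrt{\hat v_{t,i}}$. By (2), $|m_{t,i}|\le h_{t,i}$, so $Q_t\le K\|m_t\|_1$. Since $\mathbb E|\tilde g_{t,i}|=\mathbb E|g_{t,i}|$, we also have $\mathbb E\|m_t\|_1\le G_1$. Nonexpansiveness gives

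$$\langle m_t,x_t\rangle\le\frac{\|x_t\|_t^2-\|x_{t+1}\|_t^2}{2\eta_t}+\frac{\eta_tQ_t}2,\qquad\langle m_t,w_t-w_{t+1}\rangle\le\eta_tQ_t.$$

As $\sqrt{\hat v_{t,i}}/\eta_t$ is nondecreasing, the first fractions sum to at most $\frac{D^2}{2\eta_T}\sum_i\sqrt{\hat v_{T,i}}$.

Put $\kappa_t=\beta_{1,t}/(1-\beta_{1,t})$ for $t\le T$, and $\kappa_{T+1}=0$. Then $\tilde g_t=m_t+\kappa_t(m_t-m_{t-1})$, and summation by parts yields

$$\sum_t\langle\tilde g_t,x_t\rangle=\sum_t\langle m_t,x_t\rangle+\sum_t(\kappa_t-\kappa_{t+1})\langle m_t,x_t\rangle+\sum_t\kappa_{t+1}\langle m_t,w_t-w_{t+1}\rangle.$$

The middle sum has expectation at most $\kappa_1DG_1$. Taking expectations, and using unbiasedness and $\frac12+\kappa_1\le1/(1-\beta_1)$, proves the claim. □

## 4 EXACT RATES OF THE ADAPTIVE STRATEGY

In this section the sampler is (1), with $0<\xi\le3/4$. Let $\mathcal R_T$ be the supremum of $R_T$ on $\mathcal W=[-1,1]^d$ over all gradient processes with $\|g_t\|_\infty\le1$. Define

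$$M=M_T=\begin{cases}T^{\xi/(1+\xi)},&\xi<1/2,\\T^{1/3}(\log T)^{2/3},&\xi=1/2,\\T^{\xi/(3-3\xi)},&\xi>1/2.\end{cases}$$

**Theorem 2.** *Let $n=\lfloor T/2\rfloor$. Uniformly over schedules satisfying A3,*

$$\min\Big\{T,\frac{M}{\eta_n}+T\eta_n\Big\}\lesssim\mathcal R_T\lesssim\min\Big\{T,\frac{M}{\eta_T}+\sum_{t\le T}\eta_t\Big\}.$$

*In particular, $\mathcal R_T\asymp\min\{T,M\sqrt T\}$ for $\eta_t=\eta/\sqrt t$, and the infimum of $\mathcal R_T$ over schedules is $\asymp\sqrt{MT}$. The lower bound holds for linear losses fixed in advance. The upper bound holds on every domain satisfying A1, with a constant that also depends on $D$.*

The proof shows that $M$ is the worst-case order of $\mathbb E\|h_T\|_1$. It uses the following auxiliary quantities.

| | $\nu(\lambda)$ | $\lambda_1$ | $\lambda_2$ | $U$ |
|---|---|---|---|---|
| $\xi<1/2$ | $\lambda^{-1/\xi}$ | $T^{-\xi}$ | $M^{-\xi}$ | $T$ |
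| $\xi=1/2$ | $\lambda^{-2}\log(e+1/\lambda)$ | $\sqrt{(\log T)/T}$ | $\sqrt{(\log T)/M}$ | $T\log T$ |
| $\xi>1/2$ | $\lambda^{-2}$ | $T^{-1/2}$ | $M^{-1/2}$ | $T^{1/(2-2\xi)}$ |

In each case $\nu(s\lambda)\le s^{-2}\nu(\lambda)$ for $s\ge1$, and substitution gives

$$\nu(\lambda_1)\asymp T,\qquad\nu(\lambda_2)\asymp M,\qquad T\lambda_1=U^{1-\xi},\qquad\lambda_2U^\xi=M.\tag{3}$$

### 4.1 Upper bound

Let $\rho_t=\max_jr_{t,j}$, attained at $j_t$, and let $I_t=B_{t,j_t}$. In (1) we have $\Lambda_t\le d\rho_t$. Hence, whenever $g_t\ne0$,

$$p_{t,j_t}\ge1/d,\qquad A_{t,i}\le d\rho_tu_{t-1,i}^\xi.\tag{4}$$

So a large transmitted value requires a large score or a large accumulator. The next two lemmas limit both.

**Lemma 1.** *For every $\lambda>0$, on every sample path, $\sum_tI_t\mathbf 1\{\rho_t\ge\lambda\}\lesssim\nu(\lambda)$. Consequently, $\mathbb E\,\#\{t:\rho_t\ge\lambda\}\lesssim\nu(\lambda)$.*

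*Proof.* Consider the rounds with $I_t=1$, $\rho_t\ge\lambda$ and $j_t=j$. Each starts with $u_{t-1,j}\le\lambda^{-1/\xi}$, because $|g_{t,j}|\le1$. Each increases the accumulator by at least $g_{t,j}^2\ge\lambda^2u_{t-1,j}^{2\xi}$. So at most $1+\lambda^{-2}x^{1-2\xi}$ of them start with $u_{t-1,j}\in[x,2x)$.

For $\delta\le x\le\lambda^{-1/\xi}$, the second term is at least $\delta$ and absorbs the first. Summing over $x=2^k\delta$ in this range, and over $j$, gives the first claim. The second follows from $p_{t,j_t}\ge1/d$. □

**Lemma 2.** *For every $i$, $\mathbb Eu_{T,i}\lesssim U$.*

*Proof.* By Lemma 1 and (3), on every path,

$$\sum_{t\le T}\rho_tI_t\lesssim\int_0^\infty\min\{T,\nu(\lambda)\}\,d\lambda\lesssim T\lambda_1=U^{1-\xi}.$$

The conditional mean of $\tilde g_{t,i}^2$ is $|g_{t,i}|A_{t,i}\le A_{t,i}$. Using both parts of (4), then monotonicity of $u$ and Jensen's inequality,

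$$\mathbb Eu_{T,i}-\delta\le d\,\mathbb E\sum_t\rho_tu_{t-1,i}^\xi\le d^2\,\mathbb E\sum_t\rho_tI_tu_{t-1,i}^\xi\lesssim U^{1-\xi}(\mathbb Eu_{T,i})^\xi.$$

The expectation is finite by (4) and $\rho_t\le\delta^{-\xi}$. Rearranging proves the lemma. □

**Lemma 3.** *For every $i$, $\mathbb Eh_{T,i}\lesssim M$.*

*Proof.* Let $s\ge1$, and suppose that $h_{T,i}>sM$ and $u_{T,i}\le s^{5/4}U$. Then coordinate $i$ was sent in a round with $A_{t,i}>sM$. By (3), (4) and $\xi\le3/4$, that round has $\rho_t\ge s^{1/16}\lambda_2/d$.

Both properties of the round are determined before sampling, and the first implies $p_{t,i}<1/(sM)$. Markov's inequality and Lemmas 1 and 2 therefore give

$$\Pr(h_{T,i}>sM)\lesssim s^{-5/4}+\frac{\nu(s^{1/16}\lambda_2/d)}{sM}\lesssim s^{-9/8}.$$

Integrate over $s$. □

### 4.2 Lower bound

Our instances use coordinate $1$ and the set $J=\{2,\dots,c+1\}$. They have $|g_{t,1}|=1$ and $|g_{t,j}|=b_t$ for $j\in J$, with all other entries zero. If $b_t=0$, coordinate $1$ is sent exactly. For the other rounds, write $\underline r_t=\min_{j\in J}r_{t,j}$.

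**Lemma 4.** *If $b_t>0$, then*

$$\underline r_tu_{t-1,1}^\xi\le A_{t,1}\le1+\underline r_tu_{t-1,1}^\xi,\qquad\frac1{p_{t,j}}\le1+\frac{r_{t,1}}{r_{t,j}}\quad(j\in J).$$

*Proof.* Drop the time index. There are $c+1$ positive probabilities with sum $c$, so any two satisfy $p_i+p_j\ge1$. If $p_i<1$, then (1) gives $p_j\le p_ir_j/r_i$. Hence $1/p_i\le1+r_j/r_i$, which also holds if $p_i=1$. This proves both upper bounds. Finally, $\Lambda>\underline r$, since otherwise $J$ alone would exhaust the budget. Thus $p_1\le r_1/\underline r$. □

**Lemma 5.** *There are constants $a_0,\pi_0>0$ and a deterministic sequence of gradient magnitudes for which $\Pr(h_{n,1}\ge a_0M)\ge\pi_0$.*

*Proof.* Put $z_t=\delta+\sum_{k\le t}b_k^2$. A round *at level $\lambda$* is one with $b_t=\lambda z_{t-1}^\xi$. For a small constant $\gamma\le1/10$, we use three phases:

- Phase 0 has $\lceil\gamma T\rceil$ rounds with $b_t=0$.
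- Phase 1, present only if $\xi\ge1/2$, has $\lfloor\gamma T\rfloor$ rounds at level $\lambda_1$.
- Phase 2 has $\lfloor\gamma M\rfloor$ rounds at level $\lambda_2$.

Since $M\le T$, these fit into $n$ rounds. We pad with zero gradients.

**Step 1: the gradients are bounded.** If $\xi<1/2$, concavity shows that $z_t^{1-2\xi}$ increases by at most $M^{-2\xi}$ per round of Phase 2, so $z_t\le M$. If $\xi=1/2$, each round multiplies $z_t$ by $1+\lambda^2$, so $z_t\le\delta T^{2\gamma}$. If $\xi>1/2$, the squared levels sum to at most $2\gamma$, so $z_t\le2\delta$ once $2\gamma(2\delta)^{2\xi}\le\delta$. In all cases, for large $T$,

$$b_t\le1,\qquad b_t^2/z_{t-1}\lesssim\lambda_2^2.$$

**Step 2: the scores on $J$ stay near the level.** In a round at level $\lambda$, Phase 0 guarantees $r_{t,1}\le(\gamma T)^{-\xi}\le\lambda/4$. If $u_{t-1,j}\le4z_{t-1}$, then $r_{t,j}\ge\lambda/4\ge r_{t,1}$. Lemma 4 then gives $p_{t,j}\ge1/2$, and so $u_{t,j}\le4z_t$. By induction, these bounds hold throughout Phases 1 and 2.

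In the other direction,

$$u_{t,j}\ge\delta+\sum_{k\le t}b_k^2B_{k,j}\ge\frac{z_t}2+\sum_{k\le t}b_k^2(B_{k,j}-p_{k,j}).$$

The martingale $X_t=\sum_{k\le t}b_k^2(B_{k,j}-p_{k,j})/z_k$ has variance at most $\sum_kb_k^4/z_k^2\lesssim\lambda_2^2\log T=o(1)$. By Doob's inequality, $\max_t|X_t|\le1/8$ with probability $1-o(1)$. On that event, summation by parts bounds the last sum in the display by $2z_t\max_k|X_k|\le z_t/4$ in absolute value.

Call round $t$ *regular* if $u_{t-1,j}\ge z_{t-1}/4$ for all $j\in J$. This is determined before the round, and all rounds are regular with probability $1-o(1)$. A regular round at level $\lambda$ has $r_{t,1}\le\lambda/4\le\underline r_t\le4\lambda$. By Lemma 4,

$$\tfrac14\lambda u_{t-1,1}^\xi\le A_{t,1}\le8\lambda u_{t-1,1}^\xi.\tag{5}$$

**Step 3: the first accumulator reaches order $U$.** We claim that, for a small constant $a\in(0,1)$, it lies in $[aU,U/a]$ at the start of Phase 2 with probability at least $1/2$. For $\xi<1/2$ this holds deterministically.

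For $\xi\ge1/2$, stop just before the first round of Phase 1 that is irregular or starts with $u_{t-1,1}\ge aU$. Let $N$ be the number of rounds of that phase completed. In each of them, write $u=u_{t-1,1}$ and $A=A_{t,1}$. Since $\xi\le3/4$, we have $\lambda_1^2U^{2\xi-1}\le1$, and (5) gives $A^2\le64u$. The conditional expected increase of $u^{1-\xi}$ is therefore

$$\frac{(u+A^2)^{1-\xi}-u^{1-\xi}}A\ge(1-\xi)(65u)^{-\xi}A\gtrsim\lambda_1.$$

The total increase before stopping is at most $(65aU)^{1-\xi}$. By (3), $\mathbb EN\lesssim a^{1-\xi}T$. For small $a$, the event $N=\lfloor\gamma T\rfloor$ thus has probability at most $1/8$. So the accumulator reaches $aU$ with probability at least $7/8-o(1)$. By Lemma 2, for small $a$ it exceeds $U/a$ with probability at most $1/8$. This proves the claim.

**Step 4: one large value is sent.** Suppose the event of Step 3 holds. The first accumulator does not change in Phase 2 until coordinate $1$ is sent. Up to and including that round, (3) and (5) give $aM/4\le A_{t,1}\le8M/a$ in every regular round. Each such round sends coordinate $1$ with probability at least $a/(8M)$. Therefore

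$$\Pr(h_{n,1}\ge aM/4)\ge\tfrac12\Big(1-\big(1-\tfrac a{8M}\big)^{\lfloor\gamma M\rfloor}\Big)-o(1),$$

which is bounded away from zero. □

*Proof.* (of Theorem 2) The upper bound follows from Theorem 1, Lemma 3 and the trivial bound $R_T\le dDT$. For the lower bound, taking $g_1=\pm e_1$ and zero afterwards gives $\mathcal R_T\ge1$. This absorbs the additive constants below.

**Step 1: small steps.** In the first $n$ rounds, use the magnitudes of Lemma 5 with independent uniform signs. Signs do not affect the sampling probabilities. Then draw a uniform sign $\sigma$ and set $g_t=\sigma e_1$ for

$$L=\big\lfloor\min\{T/2,\ a_0M/(2K\eta_n)\}\big\rfloor$$

rounds, followed by zeros. Against $w^*=-\sigma e_1$, the first $n$ rounds contribute zero in expectation.

Let $w_t^\pm$ be the two continuations of the same first $n$ rounds. Averaged over $\sigma$, each of the next $L$ rounds contributes $1+(w_{t,1}^+-w_{t,1}^-)/2\ge0$. The two momenta differ by at most $2$. On the event $h_{n,1}\ge a_0M$, (2) and nonexpansiveness of clipping give

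$$|w_{t,1}^+-w_{t,1}^-|\le2LK\eta_n/(a_0M)\le1.$$

The expected regret is thus at least $\pi_0L/2$, and some fixed choice of all the signs attains this. Hence $\mathcal R_T\gtrsim\min\{T,M/\eta_n\}$.

**Step 2: large steps.** Take $g_t=(-1)^te_1$, which is sent exactly, so $\hat v_{t,1}\le1$. The sequence $(-1)^tm_{t,1}$ tends to $(1-\beta_1)/(1+\beta_1)$ for constant momentum, and to $1$ for decaying momentum. So it exceeds $(1-\beta_1)/2$ from some constant time $t_0$ on. The regret against $0$ is

$$\sum_{t\le T}(-1)^tw_{t,1}=\frac12\sum_{t=t_0}^T|w_{t+1,1}-w_{t,1}|+O(1).$$

For $t_0\le t\le n$, the attempted steps alternate in direction and have length at least $\ell=(1-\beta_1)\eta_n/2$. A clipped step ends at an endpoint of $[-1,1]$, and the next step moves away from it. So one of any two consecutive steps has length at least $\min\{\ell,2\}$. Hence $\mathcal R_T\gtrsim\min\{T,T\eta_n\}$.

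Together the two steps give the lower bound. Finally, $M/\eta_n+T\eta_n\ge2\sqrt{MT}$, and the constant schedule $\eta_t=\sqrt{M/T}$ attains this order. □

**Remark 2.** The sampler does control the term it was designed for. For $\xi<1/2$, Lemma 2 gives $\mathbb E\sum_i\|\tilde g_{1:T,i}\|\lesssim\sqrt T$. Diagonal AdaGrad has linearized regret at most $\sqrt2D\sum_i\|\tilde g_{1:T,i}\|$ [5], so it achieves $O(\sqrt T)$ with the same sampler. The slowdown needs both the feedback in the sampler and the maximum in the optimizer.

### 4.3 Independent and identically distributed gradients

The preceding instance reveals which way to move only after the learning rate has collapsed. With a fixed objective, the algorithm might reach the optimum first. To prevent this, one distribution must produce large transmitted values at every time scale.

**Theorem 3.** *Let $0<\xi<1/2$, $\eta_t=\eta/\sqrt t$ and $\mathcal W=[-1,1]^d$. Let $\hat w$ be any fixed convex combination of $w_1,\dots,w_{T+1}$. For every large $T$ there is a linear objective $f$, with i.i.d. unbiased gradients satisfying $\|g_t\|_\infty\le1$, such that*

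$$\mathbb Ef(\hat w)-\min_{\mathcal W}f\gtrsim\frac M{\sqrt T}=T^{-\frac{1-\xi}{2(1+\xi)}}.$$

*By Theorem 2, the averaged iterate matches this order on every convex problem with such bounded gradients. For $\xi=1/4$, the exact rate is $T^{-3/10}$.*

Put $\zeta=(1/2-\xi)/7$. We use the magnitudes of Section 4.2, now with i.i.d. $b_t$. Their law has density $(M/T)x^{-3+\zeta}$ on $[1/M,1]$ and its remaining mass at zero. Then

$$\Pr(b_t>0)\lesssim M^3/T=o(1),\qquad\mathbb Eb_t\lesssim M^2/T,\qquad\mathbb Eb_t^2\lesssim M/T.\tag{6}$$

We will repeatedly use the identity $T^\xi=M^{1+\xi}$.

**Lemma 6.** *With probability at least $3/4$, we have $h_{t,1}\gtrsim M(t/T)^{1/2-\zeta}$ simultaneously for all $t\in[2T/M^2,T]$.*

*Proof.* Let $s$ range over the powers of two in $[s_0,M^2]$, where $s_0$ is a large constant. The implicit constants in Steps 1 and 2 do not depend on $s_0$. *Epoch $s$* consists of the rounds $T/(2s)<t\le T/s$. Call such a round *typical* if

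$$\frac T{4s}\le u_{t-1,1}\le\frac{T\log^2T}s,\qquad\max_{j\in J}u_{t-1,j}\le s^\zeta(1+M/s).\tag{7}$$

**Step 1: all rounds are likely to be typical.** The accumulator $u_{t-1,1}$ is at least $\delta$ plus the number of earlier rounds with $b_k=0$. By (6) and Hoeffding's inequality, $\mathbb Eu_{t-1,1}^{-\xi}\lesssim t^{-\xi}$, and the first inequality of (7) holds in all epochs with probability $1-o(1)$. So does the second, by Lemma 2, Markov's inequality and a union bound over the $O(\log T)$ epochs.

For the third, fix $j\in J$ and put $y=1+M/s$. By Lemma 4, the conditional mean of $\tilde g_{t,j}^2$ is at most $b_t^2+b_t(u_{t-1,j}/u_{t-1,1})^\xi$. By concavity, the conditional expected increase of $(u_{t,j}+y)^{1-\xi}$ is at most $y^{-\xi}b_t^2+b_tu_{t-1,1}^{-\xi}$. Since $b_t$ is independent of the past, (6) gives

$$\mathbb Eu_{\lfloor T/s\rfloor,j}^{1-\xi}\lesssim y^{1-\xi}+y^{-\xi}\frac Ms+\frac{M^2}T\Big(\frac Ts\Big)^{1-\xi}\lesssim y^{1-\xi}.$$

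Thus the third inequality fails in epoch $s$ with probability $\lesssim s^{-\zeta/2}$.

**Step 2: a typical epoch is likely to send a large value.** Put $x_s=Ms^{-1/2+\zeta}\ge1$. Before drawing $b_t$ in a typical round, define

$$\ell=x_s\Big(\max_{j\in J}u_{t-1,j}\big/u_{t-1,1}\Big)^\xi.$$

From (7), $u_{t-1,j}\ge\delta$ and $s\le M^2$, we obtain

$$\frac{M^{\xi-1}}{\log T}\lesssim\ell\lesssim s^{-1/2+2\zeta}(1+s/M)^\xi\lesssim s^{-(1-\xi)/2+2\zeta}.$$

For large $s_0$ and $T$, it follows that $[\ell,2\ell]\subset[1/M,1]$. If $b_t\in[\ell,2\ell]$, Lemma 4 gives $x_s\le A_{t,1}\le3x_s$. So the conditional probability that $|\tilde g_{t,1}|\ge x_s$ is

$$\gtrsim\frac MT\cdot\frac{\ell^{-2+\zeta}}{x_s}\gtrsim\frac sT\,s^{1/2-\xi-6\zeta}=\frac{s^{1+\zeta}}T.$$

The epoch has $\asymp T/s$ rounds. The probability that all are typical and none sends such a value is at most $\exp(-as^\zeta)$, for a constant $a>0$.

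**Step 3: union bound.** The bounds $s^{-\zeta/2}$ and $\exp(-as^\zeta)$ are summable over powers of two. Fix $s_0$ so large that, with probability at least $3/4$, every epoch sends a value of magnitude at least $x_s$. For $t\in[2T/M^2,T]$, apply this to the smallest admissible $s\ge T/t$. That epoch ends by time $t$, and $s\le2s_0T/t$. □

*Proof.* (of Theorem 3) Let $\mathcal E$ be the event of Lemma 6. Use $\sqrt{\hat v_{t,1}}\ge\epsilon$ before time $2T/M^2$, and (2) afterwards. On $\mathcal E$ this gives $\eta_t/\sqrt{\hat v_{t,1}}\le\alpha_t$ for deterministic numbers $\alpha_t$ with

$$S:=\sum_{t\le T}\alpha_t\lesssim\sum_{t<2T/M^2}t^{-1/2}+\frac{T^{1/2-\zeta}}M\sum_{t\le T}t^{-1+\zeta}\lesssim\frac{\sqrt T}M.$$

Set $\mu=\min\{1,1/(4S)\}$ and consider the two objectives $f^\pm(w)=\pm\mu\langle e_1,w\rangle$. Their stochastic gradients are

$$g_t^\pm=\sigma_t^\pm e_1+\sigma_t'b_t\sum_{j\in J}e_j,$$

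where $\sigma_t'$ is a uniform sign and $\sigma_t^\pm$ is a sign of mean $\pm\mu$.

Couple the two runs so that they share all $b_t$, $\sigma_t'$ and $B_t$, the signs are independent of the magnitudes and sampling decisions, and $\Pr(\sigma_t^+\ne\sigma_t^-)=\mu$. The runs then share $\hat v_t$ and $\mathcal E$. Moreover $\mathbb E|\tilde g_{t,1}^+-\tilde g_{t,1}^-|=2\mu$, so (2) gives $\mathbb E|m_{t,1}^+-m_{t,1}^-|\le2\mu$. Clipping is nonexpansive, and therefore

$$\mathbb E\max_{t\le T+1}|w_{t,1}^+-w_{t,1}^-|\le2\mu S+2\Pr(\mathcal E^c)\le1.$$

The two expected errors sum to $\mu\,\mathbb E[2+\langle e_1,\hat w^+-\hat w^-\rangle]\ge\mu$. One of them is at least $\mu/2\gtrsim M/\sqrt T$. □

## 5 A STRATEGY FOR THE RUNNING MAXIMUM

By Theorem 1, any sampler with bounded $\mathbb E\|h_T\|_1$ has $O(\sqrt T)$ regret. Mixing in uniform probabilities, as in defensive importance sampling [7], is enough for that. We can also adapt the bound to the scales of the coordinates.

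Suppose all gradients lie in an unknown set $\mathcal G\subset[-1,1]^d$, and define

$$H=\inf\Big\{\|y\|_1:\ y>0,\ \ |g_i|\le y_i\text{ and }\sum_j\frac{|g_j|}{y_j}\le c\ \text{ for all }g\in\mathcal G\text{ and all }i\Big\}.$$

Any sampler that guarantees $|\tilde g_i|\le y_i$ on $\mathcal G$ needs $p_i\ge|g_i|/y_i$. So $H$ is the least total size of coordinate bounds that a sampler could guarantee, even knowing $\mathcal G$.

We replace (1) by

$$p_{t,i}=\min\Big\{1,\frac{|g_{t,i}|}{h_{t-1,i}+\theta_t}\Big\},\tag{8}$$

where $\theta_t\ge0$ is the least number for which $\sum_ip_{t,i}\le c$. A positive number divided by zero is read as $+\infty$. The rule has no parameter besides the budget.

**Theorem 4.** *For every gradient process in $\mathcal G$ and every $T$, the sampler (8) satisfies $\mathbb E\|h_T\|_1\le2H$.*

*Proof.* We use a potential argument in the spirit of online covering [4]. Fix a feasible $y$ and one round. Drop the time index, writing $h$ for $h_{t-1}$. Put

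$$\Delta_i=\max\{\theta,|g_i|-h_i\},\qquad q_i=|g_i|/y_i.$$

Then $p_i(h_i+\Delta_i)=|g_i|$, and sending coordinate $i$ increases $h_i$ by exactly $\Delta_i$. We have

$$\sum_i(q_i-p_i)\Delta_i=\theta\sum_i(q_i-p_i)+\sum_i(q_i-p_i)(\Delta_i-\theta)\le0.$$

Indeed, $\theta>0$ implies $\sum_ip_i=c\ge\sum_iq_i$, and $\Delta_i>\theta$ implies $p_i=1\ge q_i$. The conditional expected increase of $\sum_ih_i^2/y_i$ is therefore

$$\sum_i\frac{p_i\Delta_i(2h_i+\Delta_i)}{y_i}\le2\sum_iq_i\Delta_i\le2\sum_ip_i\Delta_i.$$

The right side is twice the conditional expected increase of $\|h\|_1$. All expectations are finite because $\Delta_i\le d$. Summing over rounds and applying Cauchy–Schwarz,

$$\frac{(\mathbb E\|h_T\|_1)^2}{\|y\|_1}\le\mathbb E\sum_i\frac{h_{T,i}^2}{y_i}\le2\,\mathbb E\|h_T\|_1.$$

Take the infimum over $y$. □

For example, suppose $|g_{t,i}|=a_i>0$ in every round. Choosing $y_i=\max\{a_i,\sqrt{a_i}\sum_j\sqrt{a_j}/c\}$ gives

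$$H\le\|a\|_1+\frac1c\Big(\sum_i\sqrt{a_i}\Big)^2.$$

With $c=1$, both uniform sampling and the sampler of [13] have $\|h_T\|_1\to d\|a\|_1$. For $a_i=i^{-3}$ this is of order $d$, whereas $H$ is bounded independently of $d$.

## 6 NON-SYNCHRONOUS UPDATES

Consider the cyclic protocol of [1, 3] on $\mathcal W=[-1,1]^d$, with constant delay $\tau$. The gradient applied in round $t$ is evaluated at $w_{t-\tau}$, where $w_k=w_1$ for $k\le1$. We assume that the sampler's statistic includes all earlier messages. Let $R_T^\tau$ be the regret with $w_{t-\tau}$ in place of $w_t$.

**Corollary 1.** (Constant delay) *For every sampler, $|R_T^\tau-R_T|\le Kc\tau\sum_{t\le T}\eta_t$. Consequently:*

- *For sampler (1) with $0<\xi\le3/4$ and $\eta_t=\eta/\sqrt t$, the worst-case delayed regret is $\asymp\min\{T,M\sqrt T\}$ for every fixed $\tau$.*
- *For sampler (8), take $G_1=\sup_{g\in\mathcal G}\|g\|_1>0$, $\epsilon\le H/d$ and $\eta_t=\sqrt{H/(T(G_1+c\tau))}$. Then*

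$$R_T^\tau\le C\sqrt{TH(G_1+c\tau)},$$

*where $C$ depends only on $\beta_1$ and $\beta_2$.*

*Proof.* By (2), $|w_{t+1,i}-w_{t,i}|\le K\eta_t\sum_k\omega_{t,k}B_{k,i}$. Hence $\mathbb E\|w_{t+1}-w_t\|_1\le Kc\eta_t$. Each step occurs in at most $\tau$ of the differences $w_t-w_{t-\tau}$, and $\|g_t\|_\infty\le1$. This proves the first claim.

Assumption A2 allows gradients evaluated at past iterates, and the lower-bound sequences of Theorem 2 do not depend on the query point. The two consequences now follow from Theorem 2, and from Theorems 1 and 4 together with $G_1\le H$. □

No smoothness is needed here. For $\mathcal G=[-1,1]^d$ we have $H=d^2/c$, and the second bound becomes $Cd\sqrt{T(d/c+\tau)}$.

## 7 CONCLUSION

With adaptive sparsification, the worst-case regret of AMSGrad is set by the largest transmitted value. For $\xi=1/4$ that value has order $T^{1/5}$, which gives regret $T^{7/10}$ and stochastic error $T^{-3/10}$. Sampling against the running maximum removes this loss.

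The exact rates are worst-case statements for fixed dimension and fixed $\beta_2$, and the hard instances depend on the horizon. A single large value affects $\hat v$ appreciably only once it exceeds about $(1-\beta_2)^{-1/2}$ times the usual gradient size. For $\beta_2$ near one, our constructions therefore need long runs, and we make no empirical claim about shorter ones. The joint dependence on $T$, $d$ and $\beta_2$, and the i.i.d. rate for $\xi\ge1/2$, remain open.

## REFERENCES

[1] Alekh Agarwal and John C. Duchi. 2011. Distributed Delayed Stochastic Optimization. In *NIPS*.

[2] Ahmet Alacaoglu, Yura Malitsky, Panayotis Mertikopoulos, and Volkan Cevher. 2020. A New Regret Analysis for Adam-type Algorithms. In *ICML*. arXiv:2003.09729.

[3] Anonymous Authors. Distributed Adaptive Optimization with Gradient Sparsification. Manuscript.

[4] Niv Buchbinder and Joseph Naor. 2009. Online Primal-Dual Algorithms for Covering and Packing. *Mathematics of Operations Research* 34, 2.

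[5] John C. Duchi, Elad Hazan, and Yoram Singer. 2011. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. *JMLR* 12.

[6] Kin Gutierrez, Jin Li, Cristian Challu, and Artur Dubrawski. 2018. Double Adaptive Stochastic Gradient Optimization. arXiv:1811.02525.

[7] Tim Hesterberg. 1995. Weighted Average Importance Sampling and Defensive Mixture Distributions. *Technometrics* 37, 2.

[8] Xiaoyun Li, Belhal Karimi, and Ping Li. 2022. On Distributed Adaptive Optimization with Gradient Compression. In *ICLR*. arXiv:2205.05632.

[9] Rui Liu, Tianyi Wu, and Barzan Mozafari. 2020. Adam with Bandit Sampling for Deep Learning. In *NeurIPS*. arXiv:2010.12986.

[10] H. Brendan McMahan and Matthew Streeter. 2010. Adaptive Bound Optimization for Online Convex Optimization. In *COLT*.

[11] Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. 2018. On the Convergence of Adam and Beyond. In *ICLR*.

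[12] Hongyi Wang, Scott Sievert, Shengchao Liu, Zachary Charles, Dimitris Papailiopoulos, and Stephen Wright. 2018. ATOMO: Communication-efficient Learning via Atomic Sparsification. In *NeurIPS*.

[13] Jianqiao Wangni, Jialei Wang, Ji Liu, and Tong Zhang. 2018. Gradient Sparsification for Communication-Efficient Distributed Optimization. In *NeurIPS*.

[14] Junchi Yang, Xiang Li, Ilyas Fatkhullin, and Niao He. 2023. Two Sides of One Coin: the Limits of Untuned SGD and the Power of Adaptive Methods. In *NeurIPS*. arXiv:2305.12475.

[15] Sifan Yang, Dan-Yue Li, and Lijun Zhang. 2026. Distributed Online Convex Optimization with Compressed Communication: Optimal Regret and Applications. arXiv:2604.09276.
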